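# How far does the dependence consistency of ΔCoVaR extend beyond the normal model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mainik and Schaanning found that the median-centred ΔCoVaR increases with the correlation $\rho$ in the bivariate normal model, but not in a $t$ model. We study this question for all elliptical distributions with a positive continuous density, using the customary common confidence level for both losses. If ΔCoVaR is non-decreasing in $\rho\in[0,\rho_*]$ at all high levels, then the loss tail is eventually at most $\exp(-cx^\tau)$, with an explicit and optimal exponent $\tau=\tau(\rho_*)$. In particular, consistency on $[0,1]$ requires sub-Gaussian losses. Consistency on $[-1,1]$ requires a tail of Gaussian order whose logarithm has an asymptotically log-periodic profile. It does not require normality: for every sufficiently small log-periodic Lipschitz perturbation of the Gaussian decay rate, we construct an elliptical model in which ΔCoVaR is exactly linear in $\rho$ at every level. For a regularly varying loss and an elliptical copula whose generator has a finite moment of some positive order, ΔCoVaR exceeds its comonotonic value by an unbounded factor.

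## 1 Introduction

The risk contribution measure ΔCoVaR of Adrian and Brunnermeier [1] compares two conditional quantiles of a loss $Y$. The first is taken when another loss $X$ equals its Value-at-Risk, and the second when $X$ equals its median. A measure of this kind is called dependence consistent in a model if it increases with the dependence parameter.

Mainik and Schaanning [12] proved that CoVaR is dependence consistent for elliptical copulas if one conditions on $X\ge \mathrm{VaR}_\alpha(X)$. With conditioning on $X=\mathrm{VaR}_\alpha(X)$, consistency fails even in the normal model. Centring at the median repairs that model, where ΔCoVaR becomes linear in the correlation. Their numerical examples with $t(3)$ margins show that the repair can fail, and they regard its success as particular to the normal distribution [12, Sections 4.1 and 4.2].

Later ordering results for CoVaR and contribution measures, such as [5, 14], mainly concern conditioning on exceedances. For conditioning on a point, there are copula formulas [9], results on conditional quantiles and tail dependence [2], a study of $t$ copulas [7], and further examples of counterintuitive behaviour [11]. The closest results in distribution theory characterize the normal law among elliptical laws by conditional variances or moments that do not depend on the conditioning value [4, 10]. They do not apply here, because ΔCoVaR uses one quantile of each conditional distribution, at a level that moves with the conditioning value. We are not aware of an earlier result that restricts the consistency of ΔCoVaR for a general elliptical generator.

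Our first result is a sharp relation between the range of consistency and the tail. If ΔCoVaR is non-decreasing on $[0,\rho_*]$ at all high levels, then $-\log P(X>x)\ge cx^{\tau(\rho_*)}$ for large $x$, where

$$
\tau(\rho)=\frac{\log 4}{\log\Big(1+\big(1+\sqrt{1-\rho^2}/\rho\big)^2\Big)},\qquad 0<\rho\le 1. \tag{1.1}
$$

The function $\tau$ increases from $0$ to $\tau(1)=2$. Thus the failure observed in [12] occurs, at levels arbitrarily close to $1$, whenever the losses are not sub-Gaussian. The elliptical density only needs to be positive and continuous.

Our second main result is a construction. Consistency on $[-1,1]$ at all levels $\alpha>1/2$ is equivalent to the linear formula of the normal model, and it forces $-\log P(X>x)$ to be of order $x^2$. One might therefore expect it to characterize the normal law. We show that it does not, by constructing an infinite-dimensional family of solutions. In these models $-x^{-2}\log P(X>x)$ oscillates in $\log x$, much as the solutions of Cauchy's equation restricted to the diagonal, $\Lambda(2s)=2\Lambda(s)$, oscillate around linear functions.

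Section 2 introduces the model. Section 3 proves the necessary conditions, including a result for elliptical copulas with heavy-tailed margins. Section 4 contains the examples for sharpness and the construction. Section 5 concludes.

## 2 Basic definitions and properties

A *generator* is a continuous function $g:[0,\infty)\to(0,\infty)$ with $\pi\int_0^\infty g=1$. Let $(X,Z)$ have the density $g(x^2+z^2)$. Then $(X,Z)=R(\cos\Theta,\sin\Theta)$, where $\Theta$ is uniform and independent of $R$, and $R^2$ has the density $\pi g$. Let $F$, $\bar F$ and $f$ be the distribution function, survival function and density of $X$. Put

$$
p(s)=P(X^2>s),\qquad N(s)=P(R^2>s),\qquad G(s,t)=\int_t^\infty g(s+w)\,w^{-1/2}\,dw .
$$

The function $G$ is positive and continuous on $[0,\infty)^2$, and

$$
f(x)=G(x^2,0),\qquad P(Z^2>t\mid X=x)=\frac{G(x^2,t)}{G(x^2,0)}. \tag{2.1}
$$

Conditioning on $R$ and using $\arccos y\ge\sqrt{1-y^2}$ gives

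$$
\tfrac2\pi\sqrt{1-s/u}\;N(u)\le p(s)\le N(s),\qquad 0\le s<u. \tag{2.2}
$$

For $\rho\in[-1,1]$ write $\bar\rho=\sqrt{1-\rho^2}$, and let

$$Y=Q(\rho X+\bar\rho Z),$$

where $Q$ is continuous and strictly increasing. The pair $(X,Y)$ has an elliptical copula with parameter $\rho$, and its margins do not depend on $\rho$. We speak of the *elliptical model* if $Q(y)=\mu+\sigma y$ with $\sigma>0$. Continuous, strictly increasing transformations of $X$ do not affect the following quantity.

**Definition 2.1.** For $\alpha\in(0,1)$,

$$
\Delta_\alpha(\rho)=\mathrm{VaR}_\alpha\big(Y\mid X=\mathrm{VaR}_\alpha(X)\big)-\mathrm{VaR}_\alpha\big(Y\mid X=\operatorname{med}(X)\big).
$$

This is $\Delta^{\rm med}\mathrm{CoVaR}^=_\alpha$ in the notation of [12]. For $\alpha>1/2$, let $x=\mathrm{VaR}_\alpha(X)$, and define $z_1,z_0>0$ by

$$
P(|Z|>z_1\mid X=x)=P(|Z|>z_0\mid X=0)=p(x^2)=2(1-\alpha). \tag{2.3}
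$$

Then

$$
\Delta_\alpha(\rho)=Q(\rho x+\bar\rho z_1)-Q(\bar\rho z_0). \tag{2.4}
$$

In the elliptical model this reads

$$
\Delta_\alpha(\rho)=\sigma\big(\rho x+\bar\rho\,(z_1-z_0)\big). \tag{2.5}
$$

On $[0,1]$, the function (2.5) increases up to the *turning point*

$$
\rho_\alpha=\frac{x}{\sqrt{x^2+(z_1-z_0)_+^2}}
$$

and strictly decreases afterwards. Its maximum there is $\Delta_\alpha(1)/\rho_\alpha$. It is non-decreasing on $[-1,1]$ if and only if $z_1=z_0$, and then it is linear.

The next inequality holds for every generator.

**Lemma 2.2.** *For all $\alpha>1/2$ one has $z_0^2\le x^2+c_0$, where $c_0=1/(4f(0)^2)$.*

*Proof.* Suppose that $z_0>x$. By (2.1)–(2.3),

$$
\frac2\pi\,\frac{\sqrt{z_0^2-x^2}}{z_0}\,N(z_0^2)\le p(x^2)=\frac{G(0,z_0^2)}{f(0)}\le\frac{N(z_0^2)}{\pi z_0f(0)}. \qquad\square
$$

**Remark 2.3.** (a) If $\log g$ is strictly convex, then $g(x^2+z^2)/g(z^2)$ strictly increases in $|z|$, so $z_1>z_0$. If $\log g$ is concave, then $z_1\le z_0$. The results below assume no such shape condition.

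(b) One may use separate levels $\alpha$ for $X$ and $\beta$ for $Y$. Consistency of the elliptical model on $[-1,1]$ for all $\alpha,\beta>1/2$ then makes $X$ and $Z$ independent, hence normal by Maxwell's theorem. Throughout, we use $\alpha=\beta$, as in [1].

## 3 General results

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Theorem 3.1.** *Let $\rho_*\in(0,1]$. In the elliptical model, suppose that $\Delta_\alpha$ is non-decreasing on $[0,\rho_*]$ for all $\alpha$ sufficiently close to $1$. Then, for some $c>0$ and all large $x$,*

$$P(R>x)\le\exp\big(-cx^{\tau(\rho_*)}\big),$$

*and the same bound holds for $P(|X|>x)$. For each $\rho_*$, the exponent (1.1) cannot be replaced by a larger one.*

The proof iterates an inequality that squares the tail probability, as in Fernique's theorem [6].

*Proof.* Put $k=1+\sqrt{1-\rho_*^2}/\rho_*$ and $a=1+k^2$. The assumption says that $z_1-z_0\le(k-1)x$ for large $x$. By Lemma 2.2, $z_1\le kx+c_0/(2x)$, so $z_1^2\le k^2x^2+C_1$ for a constant $C_1$. Hence

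$$P(R^2>aX^2+C_1\mid X=\pm x)\le p(x^2).$$

Since $p(X^2)$ is uniformly distributed, integration gives, for large $s$,

$$
P(X^2>s,\ R^2>aX^2+C_1)\le \tfrac12p(s)^2\le N(s)^2 .
$$

Given $R^2=v$, the event on the left is $s/v<\cos^2\Theta<(v-C_1)/(av)$. The length of this interval increases in $v$, and the density of $\cos^2\Theta$ is at least $2/\pi$. Therefore

$$
\frac{2}{\pi a}\Big(1-\frac{as+C_1}{u}\Big)N(u)\le N(s)^2,\qquad u>as+C_1. \tag{3.1}
$$

We apply (3.1) twice. Write $L=-\log N$. The choice $u=3as$ gives $\pi aN(3as)\le(\pi aN(s))^2$ for large $s$. Starting from a large $s_1$, we obtain $L((3a)^ns_1)\ge2^n$. In particular, $L(s)/\log s\to\infty$.

Next choose $u=as+C_1+1$, and put $M(s)=L(s-C_2)$ with $C_2=(C_1+1)/(a-1)$. This gives $M(as)\ge2M(s)-2\log s$ for large $s$. Consequently,

$$
2^{-n-1}M(a^{n+1}s)\ge2^{-n}M(a^ns)-2^{-n}\log(a^ns). \tag{3.2}
$$

Summation yields $2^{-n}M(a^ns)\ge M(s)-2\log(as)$ for all $n$. The right side is positive for a sufficiently large fixed $s$. By monotonicity, $L(u)\ge cu^{\log2/\log a}$ for large $u$, which is the claim. Optimality is shown in Section 4.1. $\square$

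Since $\tau(\rho)=1$ at $\rho=(5-2\sqrt3)^{-1/2}$, contraposition gives the following.

**Corollary 3.2.** *In the elliptical model:*

*(a) If $Ee^{\lambda X^2}=\infty$ for all $\lambda>0$, then $\rho_\alpha<1$ for levels $\alpha$ arbitrarily close to $1$.*

*(b) If $Ee^{\lambda X}=\infty$ for some $\lambda>0$, then $\liminf_{\alpha\to1}\rho_\alpha\le(5-2\sqrt3)^{-1/2}\approx0.807$.*

*(c) If $E|X|^\lambda=\infty$ for some $\lambda>0$, then $\liminf_{\alpha\to1}\rho_\alpha=0$.*

Including negative correlations bounds the tail from both sides.

**Theorem 3.3.** *In the elliptical model, suppose that $\Delta_\alpha$ is non-decreasing on $[-1,1]$ for all $\alpha$ sufficiently close to $1$.*

*(a) For large $x$, one has $cx^2\le-\log P(|X|>x)\le Cx^2$.*

*(b) There is a non-decreasing function $\Lambda:(0,\infty)\to(0,\infty)$ with $\Lambda(2s)=2\Lambda(s)$ such that*

$$-2^{-n}\log P(X^2>2^ns)\to\Lambda(s)$$

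*at every continuity point $s$ of $\Lambda$.*

*Proof.* Part (a). Theorem 3.1 gives $L(u)\ge cu$ for large $u$. By (2.2), it remains to show $L(u)\le Cu$.

At high levels $z_1=z_0$, and $z_0$ increases with the level. Thus $P(|Z|>z_0\mid X=x')\ge p(x'^2)$ whenever $|x'|\ge x$. Integration gives

$$
N(x^2+z_0^2)\ge\tfrac12p(x^2)^2. \tag{3.3}
$$

Let $u$ be large and $\ell=L(u)$. Define $u'$ by $L(u')=\ell+1$, so that $u<u'\le C\ell$. By (2.1) and (2.2), there is a constant $c_1>0$ with

$$
P(Z^2>u\mid X=0)\ge\frac{N(u)-N(u')}{\pi f(0)\sqrt{u'}}\ge\frac{c_1e^{-\ell}}{\sqrt\ell},\qquad
p(u-1)\ge\frac{2N(u)}{\pi\sqrt u}\ge\frac{c_1e^{-\ell}}{\sqrt\ell}.
$$

Choose $\alpha$ with $2(1-\alpha)=c_1e^{-\ell}/\sqrt\ell$. Then $z_0^2\ge u$ and $x^2\ge u-1$, so (3.3) implies

$$L(2u-1)\le2L(u)+\log L(u)+C.$$

Put $u_n=2^n(u_0-1)+1$ with $u_0$ large. The last inequality first gives $L(u_n)\le3^nL(u_0)$. Inserting this in the logarithm gives $L(u_{n+1})\le2L(u_n)+C(n+1)$. Hence $L(u_n)\le C2^n$, and monotonicity completes the argument.

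Part (b). Here $a=2$. For fixed $s>0$ and large $n$, the sequence $2^{-n}M(2^ns)$ is bounded, and by (3.2) it increases up to a summable error. It therefore has a limit $\Lambda(s)$, which is positive by Part (a). Clearly $\Lambda$ is non-decreasing and $\Lambda(2s)=2\Lambda(s)$. For $s'<s<s''$ and large $n$, (2.2) gives

$$M(2^ns')\le-\log p(2^ns)\le M(2^ns'')+O(1).$$

This proves the convergence at continuity points. $\square$

In applications, the copula and the margins are often chosen separately. For a margin with a power tail, this freedom does not help under a mild condition on the generator.

**Theorem 3.4.** *Suppose that $E|X|^\delta<\infty$ for some $\delta>0$, and that $Q$ is such that $P(Y>y)$ is regularly varying with a negative index. Then*

$$
\limsup_{\alpha\to1}\ \max_{0\le\rho\le1}\frac{\Delta_\alpha(\rho)}{\Delta_\alpha(1)}=\infty .
$$

**Remark 3.5.** The theorem covers the Gaussian copula and all $t$ copulas. The moment assumption cannot be omitted; see Section 4.2.

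*Proof of Theorem 3.4.* We select levels by the method of Pólya peaks. Since $u^\delta\bar F(u)\to0$, this function attains its maximum over $[n,\infty)$ at some $u_n$. Let $x_n$ minimize $f$ on $[u_n/2,u_n]$. Then

$$
x_nf(x_n)\le2\bar F(u_n/2)\to0,\qquad \bar F(\lambda x_n)\le(\lambda/2)^{-\delta}\bar F(x_n)\quad(\lambda\ge2). \tag{3.4}
$$

Take $\alpha=F(x_n)$, suppress the index $n$, and put $y=\sqrt{x^2+z_1^2}$. For $\lambda\ge4$,

$$
2\bar F(x)f(x)=G(x^2,z_1^2)\ge\int_{y^2}^\infty\frac{g(u)}{\sqrt u}\,du\ge\frac{P(y<R\le\lambda x)}{\pi\lambda x}.
$$

Also $P(R>\lambda x)\le3\bar F(\lambda x/2)$, because $P(\cos\Theta>1/2)=1/3$. Hence

$$
\frac{\bar F(y)}{\bar F(x)}\le2\pi\lambda\, xf(x)+3(\lambda/4)^{-\delta}.
$$

Letting first $n$ and then $\lambda$ tend to infinity shows that $\bar F(y)/\bar F(x)\to0$.

After passing to a subsequence, $z_1/x$ is either bounded or tends to infinity. In the first case take $\rho=x/y$, so that $v:=\rho x+\bar\rho z_1$ equals $y$. In the second case take $\rho=\sqrt3/2$, so that $v/x\to\infty$ and (3.4) applies. In both cases $\bar F(v)/\bar F(x)\to0$, and $\bar\rho$ stays away from $1$. Lemma 2.2 then gives $\bar\rho z_0\le x$ for large $n$. By (2.4),

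$$\Delta_\alpha(\rho)\ge Q(v)-Q(x),\qquad \Delta_\alpha(1)=Q(x)-Q(0).$$

Finally, $Q(u)=\mathrm{VaR}_{1-\bar F(u)}(Y)$, and $q\mapsto\mathrm{VaR}_{1-q}(Y)$ is monotone and regularly varying at $0$ with a negative index [3, Theorem 1.5.12]. Thus $Q(x)\to\infty$ and $Q(v)/Q(x)\to\infty$. $\square$

## 4 Examples

### 4.1 Power exponential distributions

Consider the elliptical model with $g(u)$ proportional to $\exp(-u^{\nu/2})$, where $0<\nu\le2$. Both $x^\nu$ and $z_0^\nu$ are asymptotic to $-\log(1-\alpha)$ as $\alpha\to1$. For fixed $k>0$, Laplace's method gives

$$
\log P(|Z|>kx\mid X=x)\sim-\big((1+k^2)^{\nu/2}-1\big)x^\nu .
$$

Thus $z_0/x\to1$ and $z_1/x\to\sqrt{4^{1/\nu}-1}$, which means that $\rho_\alpha\to\tau^{-1}(\nu)$.

If $\rho_*<1$, every $\nu\in(\tau(\rho_*),2)$ therefore satisfies the assumption of Theorem 3.1, while $-\log\bar F(x)\sim x^\nu$. For $\rho_*=1$, the normal model satisfies the assumption and has exponent $2$. This proves the optimality in Theorem 3.1.

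### 4.2 A generator without moments

Let $g(u)=1/\big(\pi(e+u)\log^2(e+u)\big)$. Let $Q$ be odd, with

$$Q'(w)=\frac1{(e+w)\sqrt{\log(e+w)}},\qquad w\ge0.$$

Then $N(u)=1/\log(e+u)$, so $\bar F(x)\sim1/(4\log x)$. Since $Q(x)\sim2\sqrt{\log x}$, we have $P(Y>y)\sim y^{-2}$.

We write $\asymp$ for equality up to bounded factors. For large arguments, $f(x)\asymp1/(x\log^2x)$, and (2.1) gives

$$
P(|Z|>2x\mid X=x)\ge c,\quad P(|Z|>z\mid X=x)\le \frac{Cx}z,\quad P(|Z|>z\mid X=0)\asymp\frac1{z\log^2z}.
$$

At high levels, therefore, $2x\le z_1\le Cx\log x$ and $z_0\asymp\log x/(\log\log x)^2$. For $\rho\in[0,1)$, the point $v=\rho x+\bar\rho z_1$ satisfies $v\ge x+\bar\rho z_1/2$. Hence, uniformly in $\rho$,

$$
\frac{z_1Q'(v)}{z_0Q'(\bar\rho z_0)}\le\frac{e/z_0+\bar\rho}{x/z_1+\bar\rho/2}\sqrt{\frac{\log(e+z_0)}{\log x}}
=O\Big(\frac{(\log\log x)^{5/2}}{\sqrt{\log x}}\Big)\to0 .
$$

It follows that

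$$\Delta_\alpha'(\rho)=xQ'(v)+\frac{\rho}{\bar\rho}\big(z_0Q'(\bar\rho z_0)-z_1Q'(v)\big)>0$$

at all high levels. So the conclusion of Theorem 3.4 fails for this generator.

### 4.3 Non-normal models with linear ΔCoVaR

We now show that the profile $\Lambda$ in Theorem 3.3 need not be linear, even if consistency is required at every level $\alpha>1/2$.

**Theorem 4.1.** *There is an $\varepsilon>0$ with the following property. Let $\theta:(0,\infty)\to\mathbb R$ satisfy*

$$
\theta(2s)=\theta(s),\qquad|\theta(s)|\le\varepsilon,\qquad|\theta(s)-\theta(u)|\le\varepsilon|\log(s/u)| \tag{4.1}
$$

*for all $s,u>0$, and put $\Lambda(s)=\int_0^s(1+\theta)$. Then there is a generator whose elliptical model satisfies*

$$
\Delta_\alpha(\rho)=\sigma\rho\,\mathrm{VaR}_\alpha(X)\qquad\text{for all }\alpha\in(0,1),\ \rho\in[-1,1],
$$

*and $-\log P(X>x)=\Lambda(x^2)+O(\log x)$ as $x\to\infty$. If $\theta$ is not constant, the model is not normal.*

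For example, $\theta$ may be a small multiple of $\sin(2\pi\log_2s)$.

The proof writes $z_1=z_0$ as a fixed point equation for the logarithmic derivative of the marginal density. The main step is to invert its linearization at the normal law. Throughout, $\delta>0$ is small and $\varepsilon=\delta^2$. Unless stated otherwise, the constants in $C$ and $O(\cdot)$ are absolute.

#### Function spaces

Let $\omega(s)=\min(s^{-1/4},s^{-1})$. Let $\mathcal B$ be the Banach space of measurable functions on $(0,\infty)$ with

$$\|\zeta\|=\operatorname{ess\,sup}|\zeta|/\omega<\infty.$$

For a function $\varphi$ on $[0,\infty)$, define its increments and a seminorm by

$$
\varphi_u(w)=\varphi(u+w)-\varphi(u),\qquad[\varphi]=\sup_{u\ge0,\,w>0}\frac{(1+u)\,|\varphi_u(w)|}{w^{1/4}+w}.
$$

For a kernel $k$ write $T_k\zeta(u)=\int_0^\infty k(v)\zeta(u+v)\,dv$. We use the positive decreasing kernels

$$
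\gamma(v)=\frac{e^{-v}}{\sqrt{\pi v}},\qquad
\kappa(v)=\gamma(v)-\int_v^\infty\gamma=\frac1{2\sqrt\pi}\int_v^\infty e^{-w}w^{-3/2}\,dw .
$$

Their Laplace transforms are

$$
\hat\gamma(\lambda)=\frac1{\sqrt{1+\lambda}},\qquad\hat\kappa(\lambda)=\frac1{1+\sqrt{1+\lambda}}. \tag{4.2}
$$

With $\zeta\in\mathcal B$ we associate

$$\chi(u)=T_\kappa\zeta(u)-\int_0^u\zeta .$$

We have $\omega(u+v)\le2(1+v^{-1/4})/(1+u)$. Extend $\kappa$ by zero to negative arguments. Since $\kappa$ and $1+v^{-1/4}$ decrease on $(0,\infty)$,

$$
\int_0^\infty|\kappa(v-w)-\kappa(v)|(1+v^{-1/4})\,dv\le2\int_0^w\kappa(v)(1+v^{-1/4})\,dv\le C(w^{1/4}+w).
$$

These two bounds give

$$
[T_\kappa\zeta]+\Big[\int_0^{\,\cdot}\zeta\Big]+[\chi]\le C\|\zeta\|. \tag{4.3}
$$

Similarly, the increment $(T_\kappa\theta)_u(w)$ is $O(\varepsilon\sqrt w)$. By (4.1) it is also $O(\varepsilon w/u)$. Hence $[T_\kappa\theta]=O(\varepsilon)$.

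#### Trial generators

For $\|\zeta\|\le\delta$ define

$$
h(s)=\exp\Big(-\Lambda(s)-\int_0^s\zeta\Big),
$$

$$
g(u)=-\frac1\pi\int_0^\infty\frac{h'(u+v)}{\sqrt v}\,dv=\frac1{2\pi}\int_0^\infty\frac{h(u)-h(u+v)}{v^{3/2}}\,dv. \tag{4.4}
$$

The two integrals agree by integration by parts. We leave $g$ unnormalized, which does not affect the conditional probabilities in (2.1). Fubini's theorem gives $G(s,0)=h(s)$.

**Lemma 4.2.** *For small $\delta$, the function $g$ is positive and continuous, and*

$$
\sqrt\pi\,g/h=1+O(\delta),\qquad \log g=-\Lambda+\chi+\psi\quad\text{with}\quad[\psi]=O(\delta^2).
$$

*Proof.* Put $A=\sqrt\pi g/h$ and $E(u,v)=\int_u^{u+v}(\theta+\zeta)$. By (4.4),

$$
A(u)=1+T_\kappa(\theta+\zeta)(u)+\frac1{2\sqrt\pi}\int_0^\infty\frac{e^{-v}}{v^{3/2}}\big(1-e^{-E(u,v)}-E(u,v)\big)\,dv .
$$

We have $|E(u,v)|\le C\delta(v^{3/4}+v)$, so $A=1+O(\delta)$. Moreover, (4.1) and (4.3) give

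$$
|E(u+w,v)-E(u,v)|=|E(u+v,w)-E(u,w)|\le C\delta(1+v)\frac{w^{1/4}+w}{1+u}.
$$

The derivative of $1-e^{-E}-E$ is bounded in modulus by $|E|e^{|E|}$. Hence the last term in the formula for $A$ has seminorm at most

$$C\delta^2\int_0^\infty e^{-v/2}v^{-3/2}(v^{3/4}+v)(1+v)\,dv=O(\delta^2).$$

Thus $[A-T_\kappa\zeta]=O(\delta^2)$ and $[A]=O(\delta)$. Each increment of $\log A$ is $1+O(\delta)$ times the corresponding increment of $A$. Therefore $[\log A-T_\kappa\zeta]=O(\delta^2)$, which is the claim. $\square$

#### The fixed point equation

Put

$$
J(u,t)=\int_0^\infty\frac{g(u+w)}{g(u)}\frac{dw}{\sqrt{t+w}},\qquad
J_0(s)=\int_0^\infty\frac{e^{-w}\,dw}{\sqrt{s+w}},\qquad r_0(s)=\frac1{\sqrt s\,J_0(s)}.
$$

With $\underline s=\min(s,1)$, we have $J_0(s)\asymp(1+s)^{-1/2}$ and $r_0(s)\asymp\underline s^{-1/2}$.

The survival function of $X^2$ in the trial model, and its hazard rate, are

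$$p(s)=\frac{\int_s^\infty h(w)w^{-1/2}\,dw}{\int_0^\infty h(w)w^{-1/2}\,dw},\qquad r=-p'/p.$$

By the definition of $h$ and Lemma 4.2, both $h(u+w)/h(u)$ and $g(u+w)/g(u)$ equal $e^{-w}+O(\delta e^{-w/2})$. Hence

$$
J(u,t)=(1+O(\delta))J_0(t),\qquad r(s)=(1+O(\delta))r_0(s). \tag{4.5}
$$

Since $G(0,0)=1$, the equation $G(0,t)=p(s)$ defines a $C^1$ function $t=t(s)$ on $(0,\infty)$. It is the value of $z_0^2$ when $x^2=s$. We claim that

$$
|t-s|\le C\delta\underline s. \tag{4.6}
$$

Indeed, $\sqrt\pi g/h=1+O(\delta)$ gives $\log G(0,s)-\log p(s)=O(\delta)$. The hazard rate of $G(0,\cdot)$ is

$$\frac1{\sqrt u\,J(u,u)}=(1+O(\delta))r_0(u).$$

Comparing it with $r$ shows that the same difference is $O(\delta\sqrt s)$ for $s\le1$. This hazard rate is also at least $c\max(1,u^{-1/2})$. Therefore $|t-s|\le C\delta$ and $|\sqrt t-\sqrt s|\le C\delta\sqrt s$, which proves (4.6).

By (2.1) and (2.3), we have $z_1=z_0$ at all levels if and only if

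$$
G(s,t(s))/G(0,t(s))=h(s)\qquad\text{for all }s>0. \tag{4.7}
$$

Both sides tend to $1$ as $s\to0$. It thus suffices to solve

$$
\Phi(\zeta)=1+\theta+\zeta\quad\text{a.e.},\qquad\text{where}\quad\Phi(\zeta)(s)=-\frac d{ds}\log\frac{G(s,t(s))}{G(0,t(s))}. \tag{4.8}
$$

To compute $\Phi$, differentiate $G(s,t)=\int_{s+t}^\infty g(u)(u-s)^{-1/2}du$ and use $t'=r\sqrt t\,J(t,t)$. This gives

$$
J(s+t,t)\,\Phi(\zeta)(s)=\frac12\int_0^\infty\Big(1-\frac{g(s+t+w)}{g(s+t)}\Big)\frac{dw}{(t+w)^{3/2}}+r(s)\big(J(t,t)-J(s+t,t)\big).
$$

For fixed $s$, put $b=1+\theta(s)$ and $d(u,w)=g(u+w)/g(u)-e^{-bw}$. Integration by parts shows that

$$\tfrac12\int_0^\infty(1-e^{-bw})(t+w)^{-3/2}dw=b\int_0^\infty e^{-bw}(t+w)^{-1/2}dw.$$

Consequently,

$$
\Phi(\zeta)(s)-b=\int_0^\infty\frac{r(s)\big(d(t,w)-d(s+t,w)\big)-\big(b+\frac1{2(t+w)}\big)d(s+t,w)}{J(s+t,t)\sqrt{t+w}}\,dw. \tag{4.9}
$$

#### Linearization

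Define the linear operator

$$
\mathcal K\zeta(s)=\int_0^\infty\frac{r_0(s)\big(\chi_s(w)-\chi_{2s}(w)\big)-\big(1+\frac1{2(s+w)}\big)\chi_{2s}(w)}{J_0(s)\sqrt{s+w}}\,e^{-w}\,dw. \tag{4.10}
$$

**Lemma 4.3.** *The operator $\mathcal K$ is bounded on $\mathcal B$. For $\|\zeta\|\le\delta$, the remainder $\mathcal R(\zeta)=\Phi(\zeta)-1-\theta-\mathcal K\zeta$ satisfies $\|\mathcal R(\zeta)\|\le C\delta^{5/4}$.*

*Proof.* Fix $s$ and put $\xi(u)=\log g(u)+bu$. Then $d(u,w)=e^{-bw}(e^{\xi_u(w)}-1)$. By Lemma 4.2,

$$\xi=\chi+\psi+\vartheta,\qquad \vartheta'(u)=\theta(s)-\theta(u).$$

In particular, $|\xi_u(w)|\le C\delta(1+w)$ for all $u$. We use three further facts.

1. For $u\in\{t,s+t\}$, (4.1) and (4.6) give $|\vartheta_u(w)|\le C\delta^2w(1+w)/(1+s)$. This is where $\theta(2s)=\theta(s)$ is needed.
2. By (4.3) and (4.6), replacing $t$ by $s$ in $\chi_t(w)$ or $\chi_{s+t}(w)$ causes an error $O(\delta^{5/4}\underline s^{1/4}/(1+s))$.
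3. Every function $\varphi$ satisfies $\varphi_u(w)-\varphi_{u+s}(w)=\varphi_u(s)-\varphi_{u+w}(s)$. For $s\le1$, this difference is therefore $O(\delta s^{1/4})$ when $\varphi=\chi$, and $O(\delta^2s^{1/4})$ when $\varphi=\psi$ or $\varphi=\vartheta$.

Together with $[\psi]=O(\delta^2)$, these facts yield

$$
\xi_{s+t}(w)=\chi_{2s}(w)+O\Big(\frac{\delta^{5/4}(\underline s+w)^{1/4}(1+w)^2}{1+s}\Big),
$$

$$
\xi_t(w)-\xi_{s+t}(w)=\chi_s(w)-\chi_{2s}(w)+O\Big(\frac{\delta^{5/4}\underline s^{1/4}(1+w)^2}{1+s}\Big).
$$

In each line, the main term obeys the same bound as the error, with $\delta$ in place of $\delta^{5/4}$. Expanding the exponentials, we obtain

$$
d(s+t,w)=e^{-w}\chi_{2s}(w)+O\Big(\frac{\delta^{5/4}(\underline s+w)^{1/4}e^{-w/2}}{1+s}\Big),
$$

$$
d(t,w)-d(s+t,w)=e^{-w}\big(\chi_s(w)-\chi_{2s}(w)\big)+O\Big(\frac{\delta^{5/4}\underline s^{1/4}e^{-w/2}}{1+s}\Big).
$$

By (4.5) and (4.6), the coefficients of these two expressions in (4.9) are $1+O(\delta)$ times those in (4.10). Finally,

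$$
\frac1{1+s}\int_0^\infty\frac{r_0(s)\underline s^{1/4}+\big(1+\frac1{s+w}\big)(\underline s+w)^{1/4}}{J_0(s)\sqrt{s+w}}\,e^{-w/2}\,dw\le C\omega(s).
$$

For $s\le1$ this uses $\int_0^\infty(s+w)^{-5/4}dw=4s^{-1/4}$. For $s\ge1$ the integral is bounded. Thus $\|\mathcal K\zeta\|\le C\delta$ and $\|\mathcal R(\zeta)\|\le C\delta^{5/4}$. $\square$

#### Inversion of the linear part

We use the Paley–Wiener theorem in the following form [8, Chapter 2, Theorem 4.1]. If $k\in L^1(0,\infty)$ and $\hat k(\lambda)\ne1$ for $\operatorname{Re}\lambda\ge0$, then there is an $\ell\in L^1(0,\infty)$ with $\ell=k+k*\ell$. In particular, $\varphi\mapsto\varphi-k*\varphi$ is invertible on $L^\infty(0,\infty)$.

**Lemma 4.4.** *The operator $I-\mathcal K$ has a bounded inverse on $\mathcal B$.*

*Proof.* The value $\mathcal K\zeta(s)$ depends only on the restriction of $\zeta$ to $[s,\infty)$. For any partition of $(0,\infty)$ into finitely many intervals, $I-\mathcal K$ is therefore block triangular. It suffices to find a partition whose diagonal blocks are invertible.

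*Step 1: an interval $[S,\infty)$ with $S\ge1$.* Comparing kernels by means of (4.2) gives

$$\int_0^\infty e^{-w}\chi_u(w)\,dw=-T_\gamma\zeta(u).$$

For $s\ge S$ we have $r_0(s)=1+O(1/s)$ and $1/(J_0(s)\sqrt{s+w})=1+O((1+w)/s)$. Hence, by (4.3),

$$
\mathcal K\zeta(s)=-T_\gamma\zeta(s)+2T_\gamma\zeta(2s)+O(\|\zeta\|/s^2).
$$

Let $D\zeta(s)=\zeta(2s)$. By (4.2), $T_\kappa(I+T_\gamma)=T_\gamma$ and $(I+T_\gamma)^{-1}=I-T_\kappa$. Up to an operator of norm $O(1/S)$, the block is thus

$$
I+T_\gamma-2DT_\gamma=(I-2DT_\kappa)(I+T_\gamma).
$$

On $[S,\infty)$ the weight is $1/s$, so $\|D\|\le1/2$ and $\|T_\kappa\|\le\int\kappa=1/2$. The displayed operator has an inverse of norm at most $3$. The block is therefore invertible for large $S$.

*Step 2: an interval $(0,s_0)$ with $s_0<1$.* Let $\zeta$ vanish outside $(0,s_0)$. After adding a constant, we may write $\chi=T_{\kappa+1}\zeta$. Then $\chi$ vanishes on $[s_0,\infty)$, and (4.3) gives $|\chi|\le C\|\zeta\|s_0^{1/4}$. Put

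$$\chi^0(u)=\int_0^\infty\frac{\zeta(u+v)}{\sqrt{\pi v}}\,dv .$$

The kernel $\kappa(v)+1-(\pi v)^{-1/2}$ vanishes at $0$ and has derivative $O(v^{-1/2})$. Since $\int|\zeta|\le C\|\zeta\|s_0^{3/4}$, it follows that

$$|(\chi-\chi^0)_u(w)|\le C\|\zeta\|s_0^{3/4}\min(w,s_0)^{1/2}\le C\|\zeta\|s_0w^{1/4}.$$

For $s<s_0$, make the following changes in (4.10).

- Replace $\chi_s(w)-\chi_{2s}(w)$ by $\chi(2s)-\chi(s)$. The difference is $O(\|\zeta\|s^{1/4})$ and vanishes for $w\ge s_0$. The first term becomes $r_0(s)(\chi(2s)-\chi(s))$.
- Drop the summand $1$ in the coefficient of $\chi_{2s}(w)$, and replace $e^{-w}$ by $1$ in the remaining integral. Each change costs $O(\|\zeta\|s_0^{1/4})$.
- Use $J_0(s)=\sqrt\pi+O(\sqrt s)$, and replace $\chi$ by $\chi^0$.

The total error is $O(\|\zeta\|\sqrt{s_0}\,s^{-1/4})$. So the block of $\mathcal K$ differs in norm by $O(\sqrt{s_0})$ from

$$
\mathcal K^0\zeta(s)=\frac{\chi^0(2s)-\chi^0(s)}{\sqrt{\pi s}}-\frac1{2\sqrt\pi}\int_0^\infty\frac{\chi^0_{2s}(w)}{(s+w)^{3/2}}\,dw=\int_1^\infty k^0(v)\zeta(sv)\,dv, \tag{4.11}
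$$

where

$$
k^0(v)=\frac{v\,\mathbf 1_{\{v>2\}}}{\pi(v-1)\sqrt{v-2}}-\frac1{\pi\sqrt{v-1}}.
$$

The second equality in (4.11) follows from Fubini's theorem and

$$\int_0^y(1+w)^{-3/2}(y-w)^{-1/2}dw=\frac{2\sqrt y}{1+y}.$$

The kernel $k^0$ is locally integrable and is $O(v^{-3/2})$ at infinity. Substitute $s=s_0e^{-y}$ and multiply $\zeta$ by $s^{1/4}$. This turns $\mathcal K^0$ into convolution on $L^\infty(0,\infty)$ with the integrable kernel $e^{3y/4}k^0(e^y)$, which does not depend on $s_0$. The Paley–Wiener condition becomes

$$
m(z):=1-\int_1^\infty k^0(v)v^{z-1/2}\,dv\ne0\qquad\text{for }\operatorname{Re}z\le\tfrac14 .
$$

For $\operatorname{Re}z<0$, the identity (4.11) also applies to $\zeta(s)=s^{z-1/2}$, for which $\chi^0(u)=u^z\,\Gamma(-z)/\Gamma(\frac12-z)$. Put $m_0(z)=\Gamma(1-z)/(\sqrt\pi\,\Gamma(\frac12-z))$. Integration by parts gives

$$
\mathcal K^0\zeta(1)=m_0(z)\Big(\int_1^\infty\frac{(1+w)^{z-1}}{\sqrt w}\,dw-\int_0^1(1+w)^{z-1}\,dw\Big).
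$$

The beta integral gives $1=m_0(z)\int_0^\infty(1+w)^{z-1}w^{-1/2}dw$. Subtracting and setting $w=e^y-1$, we obtain

$$
m(z)=m_0(z)\int_0^{\log2}e^{zy}\Big(1+\frac1{\sqrt{e^y-1}}\Big)dy. \tag{4.12}
$$

By analytic continuation, (4.12) holds for $\operatorname{Re}z<1/2$, and $m_0$ has no zeros there.

The logarithmic derivative in $y$ of the bracket in (4.12) is

$$-\frac{1+w}{2w(1+\sqrt w)}\le-\frac12,\qquad 0<w\le1.$$

For $\operatorname{Re}z\le1/4$, the modulus of the integrand is thus strictly decreasing. We conclude by a classical argument (cf. [13]). For real $z$ the integral is positive. For non-real $z$, its imaginary part is an alternating sum over half-periods of the sine, with terms of strictly decreasing size, and hence is not zero.

Therefore $I-\mathcal K^0$ has an inverse whose norm does not depend on $s_0$. The block of $I-\mathcal K$ is invertible for small $s_0$.

*Step 3: the interval $[s_0,S)$.* Fix $s_0$ and $S$ as above. If $\zeta$ is supported in a subinterval of length $l\le1$, then all increments of $\chi$ are $O(\sqrt l\,\sup|\zeta|)$. The corresponding block of $\mathcal K$ has norm at most $C(s_0,S)\sqrt l$. For a sufficiently fine partition, all remaining diagonal blocks are invertible by the Neumann series. $\square$

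#### Proof of Theorem 4.1

Equation (4.8) is equivalent to

$$\zeta=(I-\mathcal K)^{-1}\mathcal R(\zeta).$$

By Lemmas 4.3 and 4.4, we can fix $\delta$ so small that the right side maps the ball $\{\|\zeta\|\le\delta\}$ into itself for every $\theta$ satisfying (4.1). Regard $\mathcal B$ as the dual of $L^1(\omega(s)\,ds)$. In the weak* topology, its closed balls are convex, compact and metrizable.

We check continuity in this topology. Let $\zeta_n\to\zeta$ in the ball. Then $h_n\to h$ and $\chi_n\to\chi$ pointwise. Dominated convergence in (4.4) gives $g_n\to g$ pointwise, and the convergence is locally uniform by Lemma 4.2. All $g_n$ and $h_n$ are bounded by $Ce^{-u/2}$. Hence $p_n(s)$, $r_n(s)$ and $G_n(0,s)$ converge, and strict monotonicity of $G(0,\cdot)$ gives $t_n(s)\to t(s)$.

Formulas (4.9) and (4.10) now show that $\mathcal R(\zeta_n)\to\mathcal R(\zeta)$ and $\mathcal K\zeta_n\to\mathcal K\zeta$ pointwise. These sequences are bounded in $\mathcal B$, so they converge weak*. In particular, $I-\mathcal K$ is a continuous injection on every compact ball. Its inverse is therefore weak* continuous on bounded sets.

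The Schauder–Tychonoff theorem provides a fixed point $\zeta$. After normalization, the corresponding $g$ is a generator satisfying (4.7). Thus $z_1=z_0$ for all $\alpha>1/2$, and (2.5) gives the asserted formula. The levels $\alpha\le1/2$ follow by symmetry.

Finally, $\int_0^s\zeta=O(\log s)$ as $s\to\infty$, and (4.5) gives $p(s)\asymp h(s)/\sqrt s$ for $s\ge1$. Hence $-\log p(s)=\Lambda(s)+O(\log s)$. If $\theta$ is not constant, then $\Lambda(s)/s$ is a non-constant periodic function of $\log s$. So $-x^{-2}\log P(X>x)$ has no limit, and $X$ is not normal. $\square$

## 5 Conclusions

The failure of ΔCoVaR in the $t$ example of [12] is part of a general phenomenon. Among elliptical models with a positive continuous density, the tail limits the range of correlations on which ΔCoVaR can be consistent at all high levels, and (1.1) gives the optimal relation. No such model with an infinite moment admits a non-trivial range $[0,\rho_*]$. For regularly varying losses, a separately chosen elliptical copula does not restore consistency on $[0,1]$ if its generator has a finite moment of positive order.

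On the other hand, the linear response of ΔCoVaR to correlation does not characterize the normal distribution. It forces a tail of Gaussian order with a profile satisfying $\Lambda(2s)=2\Lambda(s)$, and every profile that is close to the Gaussian one in the sense of (4.1) occurs.

Two questions remain open. We do not know which profiles far from the Gaussian one occur. We also do not know whether consistency on $[-1,1]$ at all levels $\alpha>1/2$, together with a linear profile, implies normality.
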